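# ON THE COST OF DIFFERENTIABLE MERIT FUNCTIONS FOR NONLINEAR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noor (1995) solved a class of mixed variational inequalities by iterating an auxiliary problem, and asked for an equivalent differentiable optimization problem. We determine the cost of such a reformulation in $\mathbb R^n$ when the auxiliary map is a contraction and the merit function is evaluated exactly by a deterministic, piecewise smooth procedure. Suppose that the merit function must have a Lipschitz gradient whose norm bounds the distance to the solution, with constants uniform over the problems. Then, in the worst case, $n+1$ auxiliary problems per evaluation are necessary and sufficient. No convexity is assumed. The lower bound persists for smooth operators if the gradient is also returned, and the gradient alone costs at least $(n+1)/2$ auxiliary problems.

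## 1. Introduction and Formulation

A merit function turns a variational inequality into a minimization problem. Noor [11] studied strongly nonlinear mixed variational inequalities by the auxiliary principle. In Remark 2.3 of that paper he recalled how, in a special case, one auxiliary problem yields a gap function, and he left open the construction of an equivalent differentiable optimization problem in general. The squared distance to the solution is always such a function, so the substance of the question is how cheaply one can be evaluated. We answer this question for merit functions that are suitable for gradient methods.

The standard constructions are the regularized gap function of Fukushima [5], the D-gap function [13, 16], and their versions for generalized problems [14]. Their values need one evaluation of the operator, but their gradients involve its transposed Jacobian. For operators that are only Lipschitz continuous, as in [11], they are nonsmooth, and they have been studied as such in [8, 9]. Our lower bound applies to every function with the required properties, whatever its form. Our upper bound needs no differentiability of the data.

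The closest lower bounds known to us concern black-box smoothing of nonconvex Lipschitz functions [7, 6]. Jordan et al. [6] exclude deterministic smoothing with dimension-free cost and polynomial constants by showing that the underlying problem is itself hard. That approach is unavailable here, since Noor's iteration converges at a dimension-free linear rate. We also allow the constants to depend arbitrarily on the dimension. The role of the transpose in the different problem of learning an operator is studied in [2].

Let $H$ be a real Hilbert space and $K\subset H$ a nonempty closed convex set. Given operators $T,A,g:H\to H$ and a form $b$, the problem of [11] is to find $u$ with $g(u)\in K$ and

$$\langle Tu-A(u),v-g(u)\rangle+b(u,v)-b(u,g(u))\ge0\quad\text{for all }v\in K.\tag{1.1}$$

For $\rho>0$, the auxiliary problem at $u$ is to find $w=w(u)$ with $g(w)\in K$ and

$$\langle w-u+\rho(Tu-A(u)),v-g(w)\rangle+\rho b(u,v)-\rho b(u,g(w))\ge0\quad\text{for all }v\in K.\tag{1.2}$$

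The existence proof and the algorithm in [11] rest on choosing $\rho$ so that $w$ is well defined and

$$\|w(u)-w(v)\|\le\theta\|u-v\|,\qquad 0<\theta<1.\tag{1.3}$$

We assume this throughout. The fixed point $u^*$ of $w$ is then the unique solution of (1.1). Two special cases will be used.

**I.** If $g=I$, $A=0$ and $b=0$, then $w(u)=P_K(u-\rho Tu)$. If $T$ is $\alpha$-strongly monotone and $\beta$-Lipschitz, where $0<\alpha<\beta$, then $\rho=\alpha/\beta^2$ gives (1.3) with $\theta=\sqrt{1-\alpha^2/\beta^2}$.

**II.** If in addition $K=H$, then (1.1) is the equation $Tu=0$, and solving (1.2) is the same as evaluating $T$.

**Definition 1.1.** An *$N$-query procedure* consists of Borel maps $X_i:H^i\to H$, $1\le i\le N$, and a Borel output map $\psi$ on $H^{N+1}$. On input $u$ it computes

$$x_i=X_i(u,y_1,\dots,y_{i-1}),\qquad y_i=w(x_i),$$

and returns $\psi(z)$, where $z=(u,y_1,\dots,y_N)$ is the *transcript*. In case II we take $y_i=Tx_i$ instead. The procedure is *piecewise smooth* if the domain of each of its maps is a countable union of Borel sets, on each of which the map agrees with a $C^\infty$ map defined on an open neighbourhood of that set.

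Every program that makes at most $N$ queries and halts after finitely many smooth operations and Borel tests is piecewise smooth. Rounding and other discontinuous steps are allowed.

**Definition 1.2.** Let $\Phi:H\to\mathbb R$ be bounded below and have an $L$-Lipschitz gradient. We call $\Phi$

(a) an *$(L,\varepsilon,r)$-reformulation* if $\|\nabla\Phi(u)\|\le\varepsilon$ implies $\|u-u^*\|\le r$;

(b) a *regular merit function* with constants $L,c>0$ if $u^*$ minimizes $\Phi$ and $\|\nabla\Phi(u)\|\ge c\|u-u^*\|$ for all $u$.

A regular merit function is an $(L,cr,r)$-reformulation for every $r>0$.

For the lower bound we work in case II with $H=\mathbb R^n$. Let $\mathcal T_R$ be the class of $\alpha$-strongly monotone, $\beta$-Lipschitz operators whose zero satisfies $\|u^*\|<R$. In each of the following conditions, the functions $\Phi_T$ are $(L,\varepsilon,r)$-reformulations, with $L,\varepsilon,r$ independent of $T$.

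**Condition A.** The procedure is piecewise smooth and returns $\Phi_T(u)$ and $\nabla\Phi_T(u)$ for every $C^\infty$ operator $T\in\mathcal T_R$.

**Condition B.** The procedure is piecewise smooth and returns $\Phi_T(u)$ for every $T\in\mathcal T_R$.

**Condition C.** The procedure, which need only be Borel, returns $\Phi_T(u)$ for every $T\in\mathcal T_R$, and each $\Phi_T$ is twice differentiable away from $u^*$.

**Condition G.** The procedure is piecewise smooth and returns $\nabla\Phi_T(u)$ for every $C^\infty$ operator $T\in\mathcal T_R$.

## 2. Main Results

We begin with the lower bound. The idea is that the gradient of a reformulation has degree one. Averaging this fact over the position of the solution produces the Jacobian determinant of $T$, which cannot be an average of quantities computed from $n$ values of $T$.

**Theorem 2.1.** *Let $0<\alpha<\beta$. There is $C_0=C_0(n,\alpha,\beta)$ such that the following holds whenever*

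$$R\ge C_0\,r\,(1+Lr/\varepsilon)^n.\tag{2.1}$$

*An $N$-query procedure satisfying Condition A, B or C has $N\ge n+1$. One satisfying Condition G has $N\ge(n+1)/2$.*

**Proof.**

(a) *A family of operators.* We may assume that $N\ge1$ and that the query points are always distinct. Indeed, when a point would be repeated, we can reuse the old answer and query an unused point of a fixed sequence.

If the procedure is piecewise smooth, partition the space of transcripts into countably many Borel *pieces* on which all its maps agree with globally defined smooth maps. We choose these so that $X_i$ still depends only on $u,y_1,\dots,y_{i-1}$.

Put $\tau=(\alpha+\beta)/2$ and $\delta=(\beta-\alpha)/2$. If $T-\tau I$ is $\delta$-Lipschitz, then $T$ is $\alpha$-strongly monotone and $\beta$-Lipschitz. Let $\mathcal P$ be the space of maps $e^{-\|x\|^2}\pi(x)$, where $\pi:\mathbb R^n\to\mathbb R^n$ is a polynomial of degree at most $2N$. Let $U=\{M:\|M-\tau I\|<\delta/8\}$, and consider

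$$T_\omega x=Mx+p+P(x),\qquad\omega=(M,p,P),$$

where $M\in U$, $p\in\mathbb R^n$, $P\in\mathcal P$ and $\sup\|\nabla P\|<\delta/8$. Call $\omega$, or a pair $(\omega,u)$, *admissible* if $T_\omega\in\mathcal T_R$, and write $\Phi_\omega=\Phi_{T_\omega}$.

Each pair has a transcript $z$ and Jacobians $\Delta=(\Delta_1,\dots,\Delta_N)$, where $\Delta_i=\nabla T_\omega(x_i)$. We claim that

$$\text{preimages of null sets under }(\omega,u)\mapsto(z,\Delta)\text{ are null}.\tag{2.2}$$

Fix $u,M,p$ and give $P$ a nondegenerate Gaussian law on $\mathcal P$. Conditionally on $(y_j,\Delta_j)_{j<i}$, the point $x_i$ is known, and $P$ is a nondegenerate Gaussian on the affine subspace determined by these data. Values and Jacobians of $P$ at $N$ distinct points can be prescribed freely, by Hermite interpolation. Hence $(y_i,\Delta_i)$ has a conditional density, and (2.2) follows.

By Lusin's theorem, almost all admissible pairs lie in a countable disjoint union of compact sets on each of which the query points are continuous. In the piecewise smooth case we also arrange that the transcript stays in one piece on each set. Call a pair in this union *typical* if $u$ is a density point of the $\omega$-section of its compact set, $u\ne u^*$, and $\nabla\Phi_\omega$ is differentiable at $u$. By the theorems of Lebesgue, Rademacher and Fubini, almost every admissible pair is typical.

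Put $d=0$ under Conditions A, B and C, and $d=N$ under Condition G. In parts (b) and (c) we prove the following.

*Claim.* Almost all admissible pairs can be declared *good* so that, among good pairs with a given transcript and a given $P$, the gradient $\nabla\Phi_\omega(u)$ is constant and $\det\nabla^2\Phi_\omega(u)$ is given by a polynomial in $M$ of degree at most $d$.

(b) *Splicing two operators.* Assume Condition B or C. Let $(\omega_1,u)$ and $(\omega_2,u)$ be typical pairs with the same transcript. Let $T_1,T_2$ be their operators, $S$ their common set of query points, and $u_1^*$ the zero of $T_1$. For a $1$-Lipschitz function $\zeta:\mathbb R\to[0,1]$, set

$$T_3x=T_1x+\zeta(\log\operatorname{dist}(x,S))\,(T_2x-T_1x),$$

with $T_3=T_1$ on $S$. Since $\|T_2x-T_1x\|\le(\delta/2)\operatorname{dist}(x,S)$, differentiation shows that $T_3-\tau I$ is Lipschitz with constant $\delta/4+\delta/2<\delta$.

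Choose $u_k\to u$ in the section belonging to $\omega_1$ for odd $k$, and in that belonging to $\omega_2$ for even $k$. Since $u$ is a density point of both sections, we can make every unit vector a limit of directions of $u_k-u$ along each parity.

The query points of the corresponding runs tend to $S$. We can therefore choose the $u_k$ inductively so that the finite values of $\log\operatorname{dist}(x,S)$ at the queries of run $k$ lie at least $1$ below all such values from earlier runs. If $u_1^*\notin S$, we also place them at least $1$ below the value at $u_1^*$. Choose $\zeta$ to be $0$ at the values from odd runs and at the value from $u_1^*$, and $1$ at the values from even runs.

Then $T_3u_1^*=0$, so $T_3\in\mathcal T_R$. The procedure cannot distinguish $T_3$ from $T_1$ at the inputs $u,u_1,u_3,\dots$, nor from $T_2$ at the inputs $u,u_2,u_4,\dots$. Comparing Taylor expansions along these sequences gives

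$$\nabla\Phi_{T_1}(u)=\nabla\Phi_{T_3}(u)=\nabla\Phi_{T_2}(u).$$

Under Condition C all three functions are twice differentiable at $u$, and the same comparison shows that their Hessians agree. This proves the Claim under Condition C.

(c) *Piecewise smooth procedures.* Fix a piece, and replace the maps of the procedure by their smooth extensions. For any matrices $\Delta_1,\dots,\Delta_N$, the functions

$$u,\qquad \xi_i=y_i-\Delta_iX_i\quad(1\le i\le N)$$

are global coordinates on the space of transcripts, because the system is triangular. Write $D^\Delta$ and $D_i^\Delta$ for the partial derivatives with respect to $u$ and $\xi_i$ in these coordinates. If $\tilde\Delta$ is obtained by replacing $\Delta_i$ by $\Delta_i+E$, then every smooth map $h$ satisfies

$$D^{\tilde\Delta}h=D^\Delta h+(D_i^\Delta h)\,E\,(D^\Delta X_i).\tag{2.3}$$

This follows from $\xi_i=\tilde\xi_i+EX_i$ and $D_i^\Delta X_i=0$. In particular, $D^\Delta h(z)$ is a polynomial in $\Delta$.

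Suppose that $(\omega,u)$ has data $(z,\Delta)$ with $z$ in the piece, and run the smooth maps on $T_\omega$ at inputs near $u$. Each $\xi_i$ has derivative zero at $u$. Thus the derivative of $h(\text{transcript})$ with respect to the input is $D^\Delta h(z)$. We will combine this with the fact that differentiable maps which agree on a set have equal derivatives at its density points.

We also need the following principle. Let $Q_z(\Delta)$ be polynomial in $\Delta$ and Borel in $z$, and suppose that typical pairs with the same transcript give it the same value. Then, for almost every admissible pair with transcript $z$ in the piece, the polynomial $Q_z$ is constant. Indeed, the data $(z,\Delta)$ of typical pairs form an analytic, hence measurable, set. Over any $z$ with $Q_z$ nonconstant, its section lies in a level set of $Q_z$ and is null. Fubini's theorem and (2.2) prove the principle.

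Assume Condition A or B, and let $\psi$ denote the output map for the value. At typical pairs, $\nabla\Phi_\omega(u)^{\mathsf T}=D^\Delta\psi(z)$. This gradient is determined by the transcript, by assumption under Condition A and by (b) under Condition B. So almost every admissible pair with transcript in the piece has its transcript in the subset $Z_0$ of the piece on which $D^\Delta\psi$ is independent of $\Delta$.

Put $\Gamma=(D^0\psi)^{\mathsf T}$. After discarding another null set of pairs, using (2.2), we may assume that $z$ is a density point of $Z_0$ and that

$$\nabla\Phi_\omega(u)=\Gamma(z),\qquad\nabla^2\Phi_\omega(u)=D^\Delta\Gamma(z).\tag{2.4}$$

We show that $D^\Delta\Gamma(z)$ is independent of $\Delta$. Fix $\Delta$ and $i$. By (2.3), at every point of $Z_0$ either $D_i^\Delta\psi=0$ or $D^\Delta X_i=0$. If $D^\Delta X_i(z)\ne0$, then $D_i^\Delta\psi$ vanishes on $Z_0$ near $z$. Also $\Gamma^{\mathsf T}-D^\Delta\psi$ vanishes on $Z_0$. Both therefore have derivative zero at $z$. Since the coordinate derivatives $D^\Delta$ and $D_i^\Delta$ commute, we obtain $D_i^\Delta\Gamma(z)=0$.

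In either case, (2.3) shows that changing $\Delta_i$ does not change $D^\Delta\Gamma(z)$. This proves the Claim under Conditions A and B.

Under Condition G, let $\Gamma$ be the output map. Then (2.4) holds at typical pairs. Hessians are symmetric, so we can apply the principle to the antisymmetric part of $D^\Delta\Gamma(z)$. For almost every admissible pair, this matrix is therefore symmetric for all $\Delta$.

By (2.3), $(D_i^\Delta\Gamma)E(D^\Delta X_i)$ is then symmetric for every $E$. Taking $E$ of rank one shows that either $D^\Delta X_i=0$ or $D_i^\Delta\Gamma$ has rank at most one. Consequently $\det D^\Delta\Gamma(z)$ is affine in each $\Delta_i$. Since $\Delta_i=M+\nabla P(x_i)$, the Claim follows with $d=N$.

(d) *Adaptive matrix-vector products.* Fix $\phi\in C_c^\infty(U)$ with $\int\phi=1$, and let $\Omega=\det(\partial/\partial M_{ij})$ be Cayley's operator [4]. Expanding both determinants gives $\Omega\det M=n!$, so

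$$\int\det M\;\Omega\phi(M)\,dM=(-1)^nn!.\tag{2.5}$$

Suppose that $m<n$ products $Mv_1,\dots,Mv_m$ are requested adaptively by Borel rules. By orthogonalizing and replacing redundant requests, we may assume that the $v_i$ are orthonormal. Complete them to an orthogonal matrix $V$ which is a Borel function of the $m$ answers.

The map $M\mapsto Y=MV$ is a Borel bijection. It preserves the standard Gaussian measure, since each column of $Y$ is standard normal conditionally on the preceding columns. This conditioning argument is familiar from query lower bounds; see [3]. The map also preserves the Frobenius norm, and hence Lebesgue measure.

Fixing the first $m$ columns of $Y$ therefore decomposes Lebesgue measure along affine subspaces, which we call *leaves*. On each leaf, the answers and $V$ are constant. For fixed $V$ we have $\Omega_Y=\pm\Omega_M$, and each term of $\Omega_Y$ contains one derivative from each column. Thus each term contains $n-m$ derivatives tangent to the leaf. Integration by parts gives

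$$\int_{\text{leaf}}Q\;\Omega\phi=0\quad\text{for every polynomial }Q\text{ of degree less than }n-m.\tag{2.6}$$

(e) *The degree argument.* Suppose that the theorem fails, so that $N-1+d<n$. Choose a continuous probability density $\varrho$ supported in the ball $B_\varepsilon$, with $\varrho\le2/|B_\varepsilon|$.

Let $\omega$ be admissible. Following the normalized gradient flow gives

$$\Phi_\omega(u)\ge\inf\Phi_\omega+\varepsilon(\|u-u^*\|-r).$$

A theorem of Krasnosel'skii states that the gradient of a coercive $C^1$ function with bounded critical set has degree one on large balls; see [1]. The integral formula for the degree [10] extends to Lipschitz maps by mollification. Hence

$$\int\varrho(\nabla\Phi_\omega(u))\det\nabla^2\Phi_\omega(u)\,du=1.\tag{2.7}$$

The integrand vanishes for $\|u-u^*\|>r$ and is bounded in absolute value by $2L^n/|B_\varepsilon|$. Let $h(\omega,u)$ be this integrand when $\omega$ is admissible and $\|u\|\le R-2r$, and zero otherwise. Put

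$$\mathcal I(M,P)=\iint h(\omega,u)\,du\,dp.$$

The inner integral equals $1$ if $\|u^*\|<R-3r$. It vanishes if $\|u^*\|\ge R$, and its absolute value never exceeds $2(Lr/\varepsilon)^n$. Substitute $p=-Mu^*-P(u^*)$, whose Jacobian has absolute value $\det(M+\nabla P(u^*))\in(0,\beta^n]$. For $C_0>3$, condition (2.1) gives

$$\left|\frac{\mathcal I(M,P)}{|B_R|}-\det M\right|\le\beta^n\bigl(1+2(Lr/\varepsilon)^n\bigr)\frac{3nr}{R}+o(1)\le\frac{6n\beta^n}{C_0}+o(1)\tag{2.8}$$

as $P\to0$, uniformly for $M\in U$.

On the other hand, we will show that

$$\int\mathcal I(M,P)\,\Omega\phi(M)\,dM=0\quad\text{for almost every }P.\tag{2.9}$$

For fixed $u$ and $P$, the point $x_1=X_1(u)$ is fixed. Replace the variable $p$ by $y_1=Mx_1+p+P(x_1)$, which is a translation for each $M$. For fixed $y_1$, the remaining answers are

$$y_i=y_1+M(x_i-x_1)+P(x_i)-P(x_1).$$

They are determined by $m=N-1$ adaptive products, so (d) applies. By Fubini's theorem, it suffices to consider a leaf $\mathcal L$ on which almost every admissible point is good. All points of $\mathcal L$ have the same transcript.

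If $h$ vanishes at all good points of $\mathcal L\cap U$, the leaf contributes zero. Otherwise the Claim shows that all these points have $\|\nabla\Phi_\omega(u)\|\le\varepsilon$, and therefore $\|u^*\|\le R-r$. The relatively open subset of $\mathcal L\cap U$ on which $R-r<\|u^*\|<R$ is then null, hence empty. Since $\mathcal L\cap U$ is convex and $u^*$ is continuous, every point of $\mathcal L\cap U$ is admissible.

By the Claim, $h$ now agrees almost everywhere on $\mathcal L\cap U$ with a polynomial of degree at most $d<n-m$. The leaf again contributes zero, by (2.6). This proves (2.9).

Let $P\to0$ through values satisfying (2.9). From (2.5) and (2.8) we obtain $n!\le6n\beta^n\|\Omega\phi\|_{L^1}/C_0$. This is false for sufficiently large $C_0$. ∎

**Remark 2.1.** Some condition like (2.1) is necessary. If $\theta^NR\le r/2$, then $N$ steps of Noor's iteration from the origin give a point $\bar u$ for which $\frac12\|u-\bar u\|^2$ is a $(1,r/2,r)$-reformulation. For regular merit functions, however, (2.1) holds for every $R>0$: take $\varepsilon=cr$ with $r$ small.

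**Remark 2.2.** Under Conditions A and G, the proof uses only arbitrarily small analytic perturbations of affine operators. The theorem also applies in case I for any fixed $K$ containing $B_R$, because $w(x)$ can be computed from $x$ and $Tx$. Except under Condition C, this requires $P_K$ to be piecewise smooth, as it is for polyhedra and balls.

We now show that $n+1$ queries suffice for the full problem (1.1). Smooth Lyapunov functions can be obtained by classical smoothing [15], so the issue is the number of queries. We round the data at fixed points and stagger the rounding thresholds, in the spirit of the covering constructions of dimension theory [12]. The single answer $w(u)$ then determines all but $n$ of the rounded data needed near $u$.

**Theorem 2.2.** *For every $n\ge1$ and $\theta\in(0,1)$ there are constants $L,c>0$ and a piecewise smooth $(n+1)$-query procedure with the following property. For every map $w:\mathbb R^n\to\mathbb R^n$ satisfying (1.3), it returns the value and gradient of a function $\Phi$ which is $C^\infty$ away from $u^*$, has an $L$-Lipschitz gradient, and satisfies*

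$$\tfrac1{64}\|u-w(u)\|^2\le\Phi(u)\le6\|u-w(u)\|^2,\tag{2.10}$$

$$\langle\nabla\Phi(u),u-w(u)\rangle\ge c\|u-w(u)\|^2.\tag{2.11}$$

*In particular, $\Phi$ is a regular merit function with constants $L$ and $c(1-\theta)$.*

**Proof.** Put $F=I-w$, $f=\|F\|$, $\hat F=F/f$ and $\sigma=1-\theta$. The map $F$ is $\sigma$-strongly monotone and $2$-Lipschitz. Let $e$ be a unit vector. Along any segment in direction $e$ on which $\|\hat F-e\|\le\sigma/4$, we have almost everywhere

$$\partial_ef=\langle\hat F,\partial_eF\rangle\ge\sigma-2\|\hat F-e\|\ge\sigma/2.\tag{2.12}$$

We use parameters $\kappa=32\sqrt n/\sigma$, $J$, $\eta$ and $l$. The integer $J$ will depend only on $n$. Next $\eta\le\min(\sigma/20,1/\kappa)$ is chosen small, and finally $l$ is chosen small. For $k\in\mathbb Z$, put

$$l_k=2^kl,\qquad d_k=\eta l_k,\qquad s_k=\kappa d_k,\qquad\Sigma_k=\{u:2^{k-1}<f(u)<2^{k+2}\}.$$

Each $u\ne u^*$ belongs to at most three of the shells $\Sigma_k$, and their indices are consecutive.

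(a) *Tubes and their selection.* Fix an even smooth function $\lambda\ge0$, nonincreasing on $[0,\infty)$, with support $[-3/4,3/4]$ and $\sum_{i\in\mathbb Z}\lambda(t-i)=1$. Take a maximal $\eta$-separated set of unit vectors, and complete each of its elements $e$ to an orthonormal basis $e,e_2,\dots,e_n$.

For $\nu=(k,e,m)$ with $m\in\mathbb Z^n$, define

$$p_\nu=m_1l_ke+d_k\sum_{j\ge2}m_je_j,\qquad
\phi_\nu(u)=\lambda\!\left(\frac{\langle u-p_\nu,e\rangle}{l_k}\right)\prod_{j\ge2}\lambda\!\left(\frac{\langle u-p_\nu,e_j\rangle}{d_k}\right).$$

We call the support of $\phi_\nu$ the *tube* $\nu$, of level $k$. For fixed $k$ and $e$, these functions sum to one. A tube of level $k$ is *present at* $u$ if it contains $u$ and $u\in\Sigma_k$.

Give $\nu$ the colour $(e,\ k\bmod3,\ m\bmod2)$. There are finitely many colours, independently of $l$, and distinct tubes present at a point have distinct colours.

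Assign to each colour a radius $a\in(2\eta,3\eta)$ so that no unit vector $y$ satisfies $\|y-e\|=a$ for $n$ different colours. Almost every assignment works, because a Lipschitz image of $S^{n-1}$ in $\mathbb R^n$ is null. By compactness there is $\eta_0\in(0,\eta)$ such that every unit vector $y$ satisfies

$$\bigl|\,\|y-e\|-a\,\bigr|\le\eta_0\quad\text{for at most }n-1\text{ colours}.\tag{2.13}$$

Choose $l$ so small that $(J+3)s_k\le2^k/10$ and

$$F(x)\ne0,\quad\|\hat F(x)-\hat F(u)\|\le\eta_0\qquad\text{if }u\in\Sigma_k,\ \|x-u\|\le2\sqrt n\,l_k.\tag{2.14}$$

This choice is independent of $w$ and $k$.

Call $\nu$ *selected* if $F(p_\nu)\ne0$ and $\|\hat F(p_\nu)-e\|<a$, where $a$ is the radius of its colour. By (2.14), a selected tube present at $u$ has $\|\hat F(u)-e\|<4\eta$. Conversely, every tube present at $u$ with $\|\hat F(u)-e\|\le\eta$ is selected. Thus the sum $W_k$ of the selected $\phi_\nu$ of level $k$ is at least one on $\Sigma_k$.

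(b) *Staggered thresholds.* Say that distinct tubes $\nu,\nu'$ *conflict* if they intersect, $|k-k'|\le2$ and $\|e-e'\|\le8\eta$. Any two selected tubes present at the same point conflict.

Each tube conflicts with at most $N_0=N_0(n)$ others. Indeed, there are at most $5\cdot17^n$ choices of $(k',e')$. For each choice, the tube $\nu$ has extent $O_n(l_{k'})$ along $e'$ and $O_n(\eta l_k+d_k)=O_n(d_{k'})$ in the perpendicular directions. Fix $J>31N_0+6$.

Put $t_\nu(u)=\frac\sigma4\langle e,u-p_\nu\rangle$. We choose offsets $o_\nu\in[0,Js_k)$ so that the sets

$$\Theta_\nu(u)=t_\nu(u)+o_\nu+Js_k\mathbb Z$$

satisfy

$$\operatorname{dist}(\Theta_\nu(u),\Theta_{\nu'}(u))>3(s_k+s_{k'})\tag{2.15}$$

whenever $\nu,\nu'$ conflict and both contain $u$.

To do so, enumerate the tubes and choose the offsets in turn. For a conflicting pair, let $s=\min(s_k,s_{k'})$. On the intersection of the tubes, $t_\nu-t_{\nu'}$ varies by at most $4\sqrt n\min(d_k,d_{k'})\le s$. Also $3(s_k+s_{k'})\le15s$. Each earlier conflicting tube therefore excludes, modulo $Js$, an interval of length at most $31s$. This is a fraction at most $31/J$ of the possible offsets, so a choice remains.

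(c) *The merit function.* Let $Q_\nu$ round a real number down to $o_\nu+Js_k\mathbb Z$. Put $z_\nu=f-t_\nu$, a $3$-Lipschitz function, and $q_{\nu,i}=p_\nu+is_ke$. Define

$$h_\nu(u)=t_\nu(u)+\sum_{i\in\mathbb Z}\lambda\!\left(\frac{\langle e,u-p_\nu\rangle}{s_k}-i\right)Q_\nu\bigl(z_\nu(q_{\nu,i})\bigr).$$

Let $\nu$ be selected and present at $u$. Call $i$ *relevant* if $u$ lies in the support of the $i$th coefficient. There are either one or two relevant indices, and in the latter case they are consecutive. The distance from $u$ to the axis of the tube is at most $\sqrt n\,d_k$. Hence relevant indices satisfy

$$\|q_{\nu,i}-u\|\le s_k,\qquad|z_\nu(q_{\nu,i})-z_\nu(u)|\le3s_k.\tag{2.16}$$

If $i$ and $i+1$ are both relevant, then

$$z_\nu(q_{\nu,i})\le z_\nu(u)\le z_\nu(q_{\nu,i+1}).\tag{2.17}$$

To see this, let $u'$ be the projection of $u$ on the axis. It lies between the two points, at distance at least $s_k/4$ from each. By (2.12) and (2.14), $z_\nu$ increases along this part of the axis at rate at least $\sigma/4$. Finally,

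$$|z_\nu(u)-z_\nu(u')|\le2\sqrt n\,d_k=\sigma s_k/16,$$

which proves (2.17).

It follows that $|h_\nu(u)-f(u)|\le(J+3)s_k$, and that $\nabla h_\nu(u)$ is a multiple of $e$ with coefficient at least $\sigma/4$. On $\Sigma_k$, define

$$f_k=\frac1{W_k}\sum_{\nu\text{ selected, of level }k}\phi_\nu h_\nu.$$

This function is smooth, and $|f_k-f|\le(J+3)s_k\le2^k/10$.

Fix $u\in\Sigma_k$ and put $v=\hat F(u)$. At most $N_0+1$ tubes contribute at $u$, and each has $\|v-e\|<4\eta$. For these tubes, $\partial_vh_\nu\ge\sigma/8$ and $|\partial_v\phi_\nu|\le4n\|\lambda'\|_\infty/l_k$. Therefore

$$\partial_vf_k=\frac1{W_k}\sum\bigl(\phi_\nu\,\partial_vh_\nu+(h_\nu-f_k)\,\partial_v\phi_\nu\bigr)
\ge\frac\sigma8-8n\|\lambda'\|_\infty(N_0+1)(J+3)\kappa\eta.$$

We choose $\eta$ so that the right side is at least $\sigma/16$.

On $\Sigma_k$, the $j$th derivatives of the contributing $\phi_\nu$ and $h_\nu$ are $O(2^{-jk})$ and $O(2^{(1-j)k})$, respectively, for $j=0,1,2$. The constants depend only on $n$ and $\theta$. Hence $\nabla f_k=O(1)$ and $\nabla^2f_k=O(2^{-k})$.

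Take a smooth function $\chi$ which is $0$ on $(-\infty,1]$, is $1$ on $[3,\infty)$, and has positive derivative on $(1,3)$. Define

$$\Phi_k=\begin{cases}0,&f\le2^{k-1},\\4^k\chi(2^{-k}f_k),&\text{on }\Sigma_k,\\4^k,&f\ge2^{k+2},\end{cases}\qquad\Phi=\sum_{k\in\mathbb Z}\Phi_k.$$

Each $\Phi_k$ is smooth, since it is $0$ where $f<0.9\cdot2^k$ and $4^k$ where $f>3.1\cdot2^k$. Summing geometric series gives (2.10).

Near $u\ne u^*$, only the terms with $u\in\Sigma_k$ vary. Thus $\Phi$ is smooth there, with $\nabla\Phi=O(f)$ and $\nabla^2\Phi=O(1)$. Together with (2.10), this shows that $\nabla\Phi(u^*)=0$ and that $\nabla\Phi$ is globally Lipschitz.

Every $\Phi_k$ has nonnegative derivative at $u$ in the direction $v$. For some $k$ we have $2^{-k}f(u)\in[1.2,2.4)$, and that term has derivative at least $2^k(\sigma/16)\min_{[1.1,2.5]}\chi'$. This proves (2.11).

(d) *Evaluation.* The following algorithm determines $\Phi$ in a neighbourhood of $u$ when $u\ne u^*$.

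**Algorithm 2.1.**

1. Solve (1.2) at $u$. If $w(u)=u$, return value and gradient zero. Otherwise list the tubes present at $u$.
2. Solve (1.2) at $p_\nu$ for each listed tube with $\bigl|\|\hat F(u)-e\|-a\bigr|\le\eta_0$. Decide whether the other listed tubes are selected by using $\hat F(u)$ in place of $\hat F(p_\nu)$.
3. Call a selected listed tube *critical* if $\operatorname{dist}(f(u),\Theta_\nu(u))\le3s_k$. For every other selected listed tube, use $Q_\nu(z_\nu(u))$ as the rounded value at its relevant points.
4. For a critical tube with one relevant point, solve (1.2) there. For a critical tube with relevant indices $i,i+1$, let $\vartheta$ be the element of $o_\nu+Js_k\mathbb Z$ nearest to $z_\nu(u)$. Solve (1.2) at $q_{\nu,i+1}$ if $z_\nu(u)<\vartheta$, and at $q_{\nu,i}$ otherwise. Use $Q_\nu(z_\nu(u))$ at the other point.
5. Evaluate the resulting formula for $\Phi$ and its gradient.

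Step 2 is correct by (2.14), and makes at most $n-1$ queries by (2.13). Step 3 is correct by (2.16). Step 4 is correct by (2.16), (2.17) and $J>6$. By (2.15), at most one tube is critical. The total number of queries is therefore at most $1+(n-1)+1$.

All query points other than $u$ belong to a fixed countable set. Borel tests choose the output from countably many smooth formulas in $u$. Padding with unused queries, and returning zero on inconsistent answers, gives a piecewise smooth $(n+1)$-query procedure. ∎

**Corollary 2.1.** *Let $H=\mathbb R^n$ and $0<\theta<1$. Consider piecewise smooth procedures that evaluate a regular merit function, with uniform constants, for every problem (1.1) satisfying (1.3). The least possible number of auxiliary problems per evaluation is exactly $n+1$, whether or not the gradient is also required.*

**Proof.** Theorem 2.2 gives the upper bound. For the lower bound, apply Theorem 2.1 under Condition B, together with Remark 2.1, to case II with $\beta=1$ and $\alpha=\rho=\sqrt{1-\theta^2}$. ∎

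Inequality (2.11) says that the auxiliary problem supplies a descent direction, as it does in Fukushima's method [5]. In infinite dimensions, this property cannot be obtained at bounded cost.

**Corollary 2.2.** *Let $H$ be infinite dimensional, and fix $0<\alpha<\beta$, $L,c>0$ and $N$. No piecewise smooth $N$-query procedure evaluates, for every $\alpha$-strongly monotone, $\beta$-Lipschitz operator $T$, a function $\Phi_T$ that is bounded below, has an $L$-Lipschitz gradient, and satisfies $\langle\nabla\Phi_T(u),Tu\rangle\ge c\|Tu\|^2$ for all $u$.*

**Proof.** Let $E\subset H$ have finite dimension $n\ge N$, and let $\Pi$ be the orthogonal projection onto $E$. Extend an operator $T$ on $E$ by $\tilde Tx=T(\Pi x)+\alpha(x-\Pi x)$. This preserves both constants, and one query to $T$ answers one query to $\tilde T$. The restriction $\Psi$ of $\Phi_{\tilde T}$ to $E$ satisfies

$$\|\nabla\Psi(u)\|\ge c\|Tu\|\ge c\alpha\|u-u^*\|.$$

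Thus Condition B holds on $E$ with $\varepsilon=c\alpha r$ and any $R$. Theorem 2.1 gives $N\ge n+1$, a contradiction. ∎

**Remark 2.3.** Theorem 2.2 settles the number of queries; its constants depend on $n$ and $\theta$, and we make no claim of practical efficiency. The lower bounds concern exact deterministic evaluation without access to Jacobians. When only the gradient is required, we have located the optimal number between $(n+1)/2$ and $n+1$, but have not determined it. We also do not know whether piecewise smoothness can be removed from Condition B without the twice differentiability required in Condition C.

## References

[1] H. Amann, "A note on degree theory for gradient mappings," *Proc. Amer. Math. Soc.*, 85 (1982), 591–595.

[2] N. Boullé, D. Halikias, S. E. Otto and A. Townsend, "Operator learning without the adjoint," *J. Mach. Learn. Res.*, 25 (2024).

[3] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, "The gradient complexity of linear regression," *Conference on Learning Theory*, 2020.

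[4] S. Caracciolo, A. D. Sokal and A. Sportiello, "Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians," *Adv. Appl. Math.*, 50 (2013), 474–594.

[5] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Math. Programming*, 53 (1992), 99–110.

[6] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis, "Deterministic nonsmooth nonconvex optimization," *Conference on Learning Theory*, 2023; arXiv:2302.08300.

[7] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," *J. Mach. Learn. Res.*, 23 (2022); arXiv:2104.06763.

[8] G. Li and K. F. Ng, "Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems," *SIAM J. Optim.*, 20 (2009), 667–690.

[9] M. H. Li, K. W. Meng and X. Q. Yang, "Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems," *J. Global Optim.* (2025), doi:10.1007/s10898-025-01558-6.

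[10] L. Nirenberg, *Topics in nonlinear functional analysis*, Courant Institute, New York, 1974.

[11] M. A. Noor, "Some nonlinear variational inequalities," *Tamkang J. Math.*, 26 (2) (1995).

[12] P. A. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bull. Amer. Math. Soc.*, 71 (1965), 619–622.

[13] J.-M. Peng, "Equivalence of variational inequality problems to unconstrained minimization," *Math. Programming*, 78 (1997), 347–355.

[14] M. V. Solodov, "Merit functions and error bounds for generalized variational inequalities," *J. Math. Anal. Appl.*, 287 (2003), 405–414.

[15] F. W. Wilson, "Smoothing derivatives of functions and applications," *Trans. Amer. Math. Soc.*, 139 (1969), 413–428.

[16] N. Yamashita, K. Taji and M. Fukushima, "Unconstrained optimization reformulations of variational inequality problems," *J. Optim. Theory Appl.*, 92 (1997), 439–456.
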